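# Learning Group-Specific Preferences From a Bounded or Vanishing Number of Ratings per User

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Group-specific recommender systems serve new users and items through group effects. We study how many ratings are needed to learn these effects under informative missingness. The model has a well-conditioned utility matrix of fixed rank and comparable dimensions, bounded ratings, and a bounded number of large known groups. Observation probabilities are unknown and within a constant factor of one another. They may depend arbitrarily on the latent factors, but not on the rating noise. For $n$ users with order $d\le\log n$ ratings each, let $\Lambda=\log n/\log(2+d^{-1}\log n)$. A polynomial-time method estimates the group effects with error $e^{-c\Lambda}$, and the within-group distribution of preferences with Wasserstein error $O(1/\Lambda)$. The first rate is minimax up to the constant in the exponent, and the second up to a constant factor. The guarantees hold when $d$ exceeds a constant. If the item groups are informative relative to the confounding, they hold for all smaller $d$ as well, and $n^{1-o(1)}$ ratings in total are necessary and sufficient for consistency. A rank-one example shows that this condition on the groups is sharp up to a constant.

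**KEYWORDS:** Cold-start problem; Incidental parameters; Informative missingness; Minimax rate; Sublinear sample size

## 1. Introduction

A recommender system must often predict for users and items that have no recorded ratings. Bi, Qu, Wang, and Shen (2017) approached this "cold-start" problem by adding a group effect to each latent factor, so that a newcomer inherits the preferences of a group. They also stressed that who rates what depends on those preferences, which makes raw group averages biased. Their proposal therefore depends on whether group effects can be learned from sparse, selectively observed ratings.

Their theory bounds a Hellinger error for the whole utility matrix, and they leave the convergence of the parameters for further study. The bound is informative only when the number of ratings per user diverges. This is unavoidable for the whole matrix, because otherwise a fixed fraction of users has no rating. Group effects, however, are few, and they are needed most when individual histories are short.

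Work on informative missingness has mostly targeted the matrix itself (e.g., Jedra et al. 2023; Chen et al. 2026). For averages of entries, Choi et al. (2023) used row-specific propensities and a growing number of observations per row. Abadie et al. (2024) allowed latent confounding, with propensities bounded away from zero. Bonhomme et al. (2026) removed incidental parameter bias to any fixed order, but need consistent estimates of the individual effects.

Results for bounded degrees concern other problems. Bordenave et al. (2023) obtained partial recovery of singular vectors under uniform sampling. Tian et al. (2017) estimated the distribution of unrelated individual parameters from a few observations on each. Closest in spirit, Abbe et al. (2023) learned the leading spectral part of a graphon above a Kesten–Stigum threshold. In our problem, the quantity directly visible is the entrywise product of the utility matrix with an unknown propensity matrix, and this product can have full rank.

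This article makes three contributions, all under Assumption 1 below: fixed rank, good conditioning, large known groups, comparable propensities, and at most logarithmically many ratings per user on average.

1. Group effects, and the entire within-group distribution of preferences, can be estimated consistently from a sufficiently large *constant* number of ratings per user. No model is needed for the propensities, the individual effects, or the noise distribution.
2. If the item groups are informative relative to the confounding, consistency persists as the number of ratings per user tends to zero, provided it is at least $n^{-o(1)}$. Almost every user and item is then in a cold start. Without this condition, order $n$ ratings can be necessary.
3. In both settings we determine the minimax rates, up to a constant in the exponent for group effects and up to a constant factor for distributions.

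We know of no earlier consistency result for these targets with unknown entry-specific propensities and bounded degrees on both sides.

The method approximates the target by a polynomial that involves only small *forests* of ratings, with error exponentially small in the degree. Forests remain plentiful even when the rating graph has no giant component. We use several existing devices: the fixed-point path of Browder (1967), analytic continuation as in Barvinok (2016), and cancellation by complex randomization, which appears in other forms in Stefanski (1989) and Manjunath et al. (2011). Polynomial approximation and moment matching for sublinear estimation are due, among others, to Kong and Valiant (2017, 2018) and Wu and Yang (2019).

Section 2 sets up the model, Section 3 describes the method, Section 4 states the theory, and Section 5 discusses limitations. All proofs are in the Supplementary Materials at the end.

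## 2. Background and Model Framework

### 2.1. Background

There are $n$ users in groups $V_1,\dots,V_N$ and $m$ items in groups $J_1,\dots,J_M$. In the model of Bi et al. (2017), the expected rating of item $i$ by user $u$ is
$$\theta_{ui}=(p_u+s_{v_u})'(q_i+t_{j_i}),$$
where $v_u,j_i$ are group labels and all four vectors lie in $\mathbb R^K$. We center the individual effects $p_u,q_i$ within groups and treat all effects as fixed. Write $\Theta=(\theta_{ui})$.

Fix $V=V_v$ and $J=J_j$. Our targets are
$$\tau=s_v't_j=\frac1{|V||J|}\sum_{u\in V,\,i\in J}\theta_{ui}$$
and the empirical distribution $F$ of $\{\theta_{ui}:u\in V,i\in J\}$. Neither depends on the choice of latent coordinates. If a new user and a new item resemble random members of their groups, then $\tau$ is the best squared-error prediction and $F$ is the law of their expected rating. Let $\mu_l=\int\theta^l\,dF(\theta)$, so that $\mu_1=\tau$, and let $\mathcal W_1$ denote the Wasserstein-1 distance.

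### 2.2. Model Framework

Let $\delta_{ui}$ indicate that the rating $r_{ui}$ is observed. Write $\sigma_K$ for the $K$th singular value, $\circ$ for the entrywise product, and $\|\cdot\|$ for the operator norm. Fix $\kappa\ge2$.

**Assumption 1.**

(i) The groups are nonrandom and known, each has at least $n/\kappa$ members, and $m\le n$.

(ii) $\Theta$ has rank $K$ and $\sigma_K(\Theta)\ge n/\kappa$.

(iii) The pairs $(\delta_{ui},r_{ui})$ are independent, $|r_{ui}|\le1$, and for some $0<d\le\log n$,
$$E(r_{ui}\mid\delta_{ui}=1)=\theta_{ui},\qquad P(\delta_{ui}=1)=\frac dn\pi_{ui},\qquad \kappa^{-1}\le\pi_{ui}\le\kappa .$$

The numbers $K,\kappa,d$ are known. The matrix $\pi$ is unknown and may have any relation to $\Theta$. The expected total number of ratings is of order $nd$. Note that $K\le\kappa^2$ and $N,M\le\kappa$.

Two indices govern the sparsest regime. Let $\Pi$ be the $m\times m$ projection that averages within item groups, and define
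$$\Gamma=\min_{(a_{uj}),(b_i)}\max_{u,i}|\log\pi_{ui}-a_{u,j_i}-b_i|,\qquad 
\Delta=\frac{\|\Theta(I-\Pi)\|_F}{\sigma_K(\Theta\Pi)},$$
with $\Delta=\infty$ if the denominator vanishes. The index $\Gamma$ measures selection beyond item popularity and each user's interest in each item group. The index $\Delta$ compares individual item effects with item group effects.

**Assumption 2.** $\Delta\le\bar\Delta$ for a known finite constant $\bar\Delta$, and $\Gamma\Delta\le c_0$, where $c_0>0$ is a sufficiently small constant depending only on $\kappa$.

Since $\Gamma\le\log\kappa$, sufficiently strong group effects allow every $\pi$ in Assumption 1. At the other extreme, $\Gamma=0$ allows any fixed $\bar\Delta$, however large.

Throughout, $n$ is sufficiently large. Positive constants $c,C,c_1,c_2,\dots$ depend only on $\kappa$, and also on $\bar\Delta$ when Assumption 2 is in force. Set
$$\Lambda=\frac{\log n}{\log(2+d^{-1}\log n)}.$$

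## 3. The General Method

### 3.1. Parameter Estimation

First suppose that the population matrices $W=\pi$ and $B=\pi\circ\Theta$ were available. Let $\gamma=(X,Y)$ collect user factors $x_u$ and item factors $y_i$ as rows. Given a starting value $\gamma^\circ=(X^\circ,Y^\circ)$, define
$$\Psi(\gamma)=\frac1n\Big(\{W\circ (XY')-B\}Y+X^\circ X^{\circ\prime}(X-X^\circ),\ \ \{W\circ (XY')-B\}'X\Big).$$
This is a weighted least-squares gradient, with one extra term that fixes the latent coordinates. We will use complex arguments, and a prime always means transposition without conjugation.

Let $\Phi(\gamma)=\gamma-\alpha\Psi(\gamma)$ for a step size $\alpha$. Iterating $\Phi$ gives polynomials in $(W,B)$ whose degree grows exponentially, which is too fast for sparse data. Instead, consider the path
$$\gamma(z)=(1-z)\gamma^\circ+z\Phi(\gamma(z)).\tag{1}$$
Writing $[z^k]$ for the coefficient of $z^k$, its Taylor coefficients are
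$$\gamma_0=\gamma^\circ,\qquad\gamma_1=\Phi(\gamma^\circ)-\gamma^\circ,\qquad
\gamma_{k+1}=[z^k]\,\Phi\Big(\sum_{h\le k}\gamma_hz^h\Big)\quad(k\ge1).\tag{2}$$
Their degree grows only linearly in $k$.

The series need not converge at $z=1$, so we reweight it. For a constant $\beta>0$, put
$$\psi(\zeta)=-\beta\log\{1-(1-e^{-1/\beta})\zeta\},\qquad 
e_{k,L}=\sum_{h=0}^L[\zeta^h]\psi(\zeta)^k .$$
Since $\psi$ has nonnegative coefficients and $\psi(1)=1$, we have $0\le e_{k,L}\le1$. Define
$$S_l(\gamma^\circ,W,B)=\sum_{k=0}^Le_{k,L}\,[z^k]\,\frac1{|V||J|}\sum_{u\in V,\,i\in J}\{x_u(z)'y_i(z)\}^l .\tag{3}$$
By (2), this is a polynomial, defined for all complex inputs.

Call a real $\gamma^\circ$ an *$\epsilon$-start* if $\|\gamma^\circ-(X^*,Y^*)\|_F\le\epsilon\sqrt n$ for some real factorization $\Theta=X^*Y^{*\prime}$ in which the singular values of $X^*/\sqrt n$ lie in $[1/2,2]$.

**Lemma 1.** Under Assumption 1, there are $\alpha,\beta,\epsilon_0,c,C>0$, depending only on $\kappa$, with the following property. Let $\gamma^\circ$ be an $\epsilon_0$-start whose rows have length at most $R$. Let $W$ have entries in $[0,\kappa]$, with at most $\epsilon_0n$ entries below $1/(2\kappa)$ in each row and column. Then for all $l,L\ge1$,
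$$|S_l(\gamma^\circ,W,W\circ\Theta)-\mu_l|\le\{C(1+R)\}^{2l}e^{-cL}.$$

### 3.2. Algorithm

Substituting the data directly into (3) would create bias, because one rating can occur several times in a monomial. We remove such monomials in expectation by random weighting.

Independently of the data, draw independent weights $w_{ui}=2\exp(\sqrt{-1}\,\vartheta_{ui})$, where $\vartheta_{ui}$ has density proportional to $1+\cos\vartheta$ on the circle. Then
$$Ew_{ui}=1,\qquad Ew_{ui}^k=0\quad(k\ge2).\tag{4}$$
Set $\hat W_{ui}=(n/d)w_{ui}\delta_{ui}$ and $\hat B_{ui}=\hat W_{ui}r_{ui}$.

**Algorithm 1.**

1. *(Initialization)* Set $L=\lfloor c_1\Lambda\rfloor$ and $L'=\lfloor c_2L\rfloor$ for small constants $c_1,c_2$. If $L'=0$, return $\hat\tau=0$ and a point mass at $0$. Otherwise compute $\gamma^\circ$ as in Section 3.3.
2. *(Expansion)* Compute $\gamma_1,\dots,\gamma_L$ from (2), using $(\hat W,\hat B)$.
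3. *(Moments)* Set $\hat\mu_l=\operatorname{Re}S_l(\gamma^\circ,\hat W,\hat B)$ for $1\le l\le L'$.
4. *(Output)* Let $\hat\tau$ be $\hat\mu_1$ truncated to $[-1,1]$. Let $\hat F$ minimize $\max_{1\le l\le L'}|\int\theta^l\,d\hat F-\hat\mu_l|$ over distributions on the grid of spacing $1/n$ in $[-1,1]$.

Steps 2 and 3 are arithmetic with truncated power series, and Step 4 is a linear program.

### 3.3. Implementation

There are two ways to obtain $\gamma^\circ$.

*Convex start.* Assign each observed rating to a set $\Omega_0$ independently with probability $1/2$. Consider the matrices with entries in $[-1,1]$ of the form $\langle a_u,b_i\rangle$, where $a_u,b_i$ are vectors of length at most $\sqrt\kappa$. Let $\hat\Theta$ minimize the residual sum of squares on $\Omega_0$ over this set, to within $1$. This is the max-norm semidefinite program of Srebro and Shraibman (2005) and Cai and Zhou (2016).

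Let $U$ contain the $K$ leading left singular vectors of $\hat\Theta$. Set $X^\circ=\sqrt nU$ and $Y^\circ=\hat\Theta'U/\sqrt n$, and then shrink each row of $X^\circ$ to length at most $2\kappa$. With this start, $(\hat W,\hat B)$ is formed only from ratings outside $\Omega_0$.

*Group start.* Here $\gamma^\circ$ is itself a polynomial in $(W,B)$. Let $\iota$ be a fixed real polynomial within a small constant $c_3$ of $x\mapsto1/x$ on $[1/(2\kappa^2),2\kappa^2]$. Define
$$\varrho_i=\iota\Big(\frac1n\sum_uW_{ui}\Big),\qquad
G_{uj}=\sqrt{\frac{|J_j|}n}\ \iota\Big(\frac1{|J_j|}\sum_{i\in J_j}\varrho_iW_{ui}\Big)\frac1{|J_j|}\sum_{i\in J_j}\varrho_iB_{ui}.$$
Up to scaling, $G_{uj}$ is a user's average rating of an item group, weighted by inverse popularity. For an $M\times K$ matrix $A$, define $\gamma_A^\circ$ by
$$X^\circ=GA,\qquad y_i^\circ=\iota\Big(\frac1n\sum_uW_{ui}x_u^\circ x_u^{\circ\prime}\Big)\frac1n\sum_uB_{ui}x_u^\circ ,$$
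where $\iota$ acts as a matrix polynomial.

Let $\hat\Sigma$ be the real part of $G'G/n$ evaluated at $(\hat W,\hat B)$. Divide its $K$ leading unit eigenvectors by the square roots of their eigenvalues, and round the entries to multiples of a small constant $c_4$. Call the result $\hat A$, taking $\hat A=0$ if one of these eigenvalues is not positive. The start is $\gamma^\circ_{\hat A}$ evaluated at $(\hat W,\hat B)$. The sample is not split.

With either start, Algorithm 1 runs in polynomial time.

## 4. Theory

We first describe the polynomials that can be estimated from sparse data. Let $\mathcal V$ be the set of all $\nu=n+m$ users and items. Extend $W$ and $B$ symmetrically to $\mathcal V\times\mathcal V$, with zeros on user–user and item–item pairs.

Take a finite forest with one distinguished vertex, called the root, and attach $A_e\in\{W,B\}$ to each edge $e$. A *forest monomial* is a function of $\omega\in\mathcal V$ of the form
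$$T(\omega)=\operatorname*{ave}_{\phi:\ \phi(\mathrm{root})=\omega}\ h(\phi)\prod_eA_e(\phi(e)).$$
Here $\phi$ ranges over all maps from the vertices of the forest to $\mathcal V$, and $h$ is nonrandom with $|h|\le1$. Let $\mathcal P(k,a)$ consist of the linear combinations of such monomials with at most $k$ edges whose absolute coefficients sum to at most $a$.

**Lemma 2.** Let the data be sampled as in Assumption 1, with $\pi$ replaced by any matrix $W$ with entries in $[0,\kappa]$. If $g\in\mathcal P(k,a)$ does not depend on $\omega$, then
$$E|g(\hat W,\hat B)-g(W,W\circ\Theta)|^2\le\frac{a^2}n\{C(1+k/d)\}^{2k}.$$

The factor $1/n$ permits degrees of order $\Lambda$, and Lemma 1 converts degree into accuracy.

**Theorem 1.** There is a constant $d_0=d_0(\kappa)$ such that the following holds under Assumption 1. Suppose that either

(a) $d\ge d_0$ and the convex start is used, or

(b) Assumption 2 holds and the group start is used.

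Then
$$E|\hat\tau-\tau|\le Ce^{-c\Lambda},\qquad E\,\mathcal W_1(\hat F,F)\le\frac C{1+\Lambda}.$$

*Remark 1.* For fixed $d$, $\Lambda\sim\log n/\log\log n$, so both errors vanish. In case (b) they also vanish when, for example, $d=\exp(-\sqrt{\log n})$. The proportion of users with even one rating then tends to zero.

The next result shows that these rates cannot be improved, even when $\Gamma=\Delta=0$.

**Theorem 2.** Fix groups satisfying Assumption 1(i). Suppose that some rank-$K$ matrix $\Theta^0$, constant on each pair of groups, has entries in $[-1/2,1/2]$, satisfies $\sigma_K(\Theta^0)\ge2n/\kappa$, and takes a value $\tau^0$ on $V\times J$ with $|\tau^0|\ge1/\kappa$. Then for $0<d\le\log n$,
$$\inf_{\tilde\tau}\sup E|\tilde\tau-\tau|\ge ce^{-C\Lambda},\qquad
\inf_{\tilde F}\sup E\,\mathcal W_1(\tilde F,F)\ge\frac c{1+\Lambda}.$$
The infima are over all estimators, and the suprema are over models satisfying Assumption 1 with $\Gamma=\Delta=0$.

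Such a $\Theta^0$ exists if $K\le\min(N,M)$, the group proportions are fixed, and $\kappa$ is large enough.

**Corollary 1.** In the setting of Theorem 2, consider all models satisfying Assumptions 1 and 2.

(i) Each of $\tau$ and $F$ can be estimated uniformly consistently if and only if $d\ge n^{-o(1)}$.

(ii) Let $d=n^{-a}$ for a fixed $a\in(0,1)$. For large $n$, the minimax risk for $\tau$ lies between $ce^{-C/a}$ and $Ce^{-c/a}$, and that for $F$ lies between $ca$ and $Ca$.

*Remark 2.* In this setting, a small fixed accuracy $\epsilon$ takes $n^{1-\Theta(1/\log(1/\epsilon))}$ ratings for $\tau$ and $n^{1-\Theta(\epsilon)}$ ratings for $F$, where $\Theta(\cdot)$ denotes order of magnitude. With known propensities, inverse probability weighting estimates $\tau$ from $O(\epsilon^{-2})$ ratings. For $\tau$, the whole dependence on $n$ is thus due to the unknown missing mechanism.

Finally, the constant $c_0$ in Assumption 2 cannot be replaced by $50$.

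**Theorem 3.** Let $m=n$, $K=N=M=1$, and $\kappa\ge16$. There is an absolute constant $d_1>0$ such that, for every fixed $h\in(0,1/100]$, all large $n$, and all $0<d\le d_1$,
$$\inf_{\tilde\tau}\sup E|\tilde\tau-\tau|\ge h^2/2 .$$
The supremum is over models satisfying Assumption 1 with $\Gamma\le25h$ and $\Delta\le2/h$.

*Remark 3.* In this rank-one setting, Theorems 1(a) and 3 show that order $n$ ratings are necessary and sufficient for consistency under Assumption 1 alone. Informative groups reduce the requirement to $n^{1-o(1)}$. The example uses different models with the same tree statistics, a phenomenon related to fractional isomorphism of graphons (Hladký et al. 2024).

## 5. Discussion

Under our assumptions, group effects can be learned even when individual effects cannot. Informative groups also help in a second way: they provide a starting point computable from local statistics, so that selection bias can be removed from a graph made of small disconnected pieces.

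Several limitations remain. The constants in the two exponents for $\tau$ do not match. The algorithm is designed to attain the rates, its constants are conservative, and we have not evaluated it numerically. We do not treat heavy-tailed activity, selection on the rating noise, target groups formed from the training counts, or $d>\log n$. The exact threshold between $d_1$ and $d_0$ is also open.

## Supplementary Materials

### S.1. Proof of Lemma 1

Let $\gamma^*=(X^*,Y^*)$ be the factorization in the definition of a start. Since $n/\kappa\le\sigma_K(\Theta)\le\|\Theta\|\le n$, the singular values of $Y^*/\sqrt n$ lie in $[1/(2\kappa),2]$. Since $|\theta_{ui}|\le1$, we have $|x_u^*|\le2\kappa$ and $|y_i^*|\le2$.

*Step 1: the Jacobian.* Let $H$ be the Jacobian of $\Psi$ at $\gamma^*$, with $X^\circ$ replaced by $X^*$. It is real and symmetric. With $D=UY^{*\prime}+X^*Z'$, its quadratic form at $(U,Z)$ is
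$$\frac1n\sum_{u,i}W_{ui}D_{ui}^2+\frac1n\|X^{*\prime}U\|_F^2 .$$
Split $U=U_\parallel+U_\perp$ along the column space of $X^*$. Then
$$\|D\|_F\ge c\sqrt n\|U_\perp\|_F,\qquad \|X^{*\prime}U\|_F\ge c\sqrt n\|U_\parallel\|_F,\qquad c\sqrt n\|Z\|_F\le\|D\|_F+C\sqrt n\|U\|_F .$$
Cells with $W_{ui}<1/(2\kappa)$ contribute at most $C\epsilon_0n\|(U,Z)\|_F^2$ to $\|D\|_F^2$. Hence, for small $\epsilon_0$, the eigenvalues of $H$ lie in $[c,C]$.

The same holds for the matrices $H_u=n^{-1}\sum_iW_{ui}y_i^*y_i^{*\prime}$ and $H_i=n^{-1}\sum_uW_{ui}x_u^*x_u^{*\prime}$. Choose $\alpha>0$ and $\eta\in(0,1/2)$ so that $I-\alpha H$, $I-\alpha H_u$, and $I-\alpha H_i$ all have norm at most $1-2\eta$.

For complex matrices,
$$\|\{W\circ(X_1Y_1')\}Y_2\|_F\le\kappa\|X_1\|_F\|Y_1\|_F\|Y_2\|_F,$$
and similarly with users and items exchanged. So for $\|\gamma-\gamma^*\|_F\le\sqrt n$, the actual Jacobian of $\Psi$ at $\gamma$ differs from $H$ in operator norm by at most $C(\|\gamma-\gamma^*\|_F/\sqrt n+\epsilon_0)$.

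*Step 2: the path.* Let $O=(X^{\circ\prime}X^*)^{-1}X^{\circ\prime}X^\circ$ and $\bar\gamma=(\bar X,\bar Y)=(X^*O,Y^*(O')^{-1})$. Then $\bar X\bar Y'=\Theta$ and $X^{\circ\prime}(\bar X-X^\circ)=0$, so $\Phi(\bar\gamma)=\bar\gamma$. Since $\|O-I\|\le C\epsilon_0$, both $\gamma^*$ and $\gamma^\circ$ are within $C\epsilon_0\sqrt n$ of $\bar\gamma$.

Choose a small constant $\rho$, and then $\epsilon_0$ much smaller than $\eta\rho$. By Step 1, $\Phi$ is $(1-\eta)$-Lipschitz on the closed complex ball of radius $\rho\sqrt n$ about $\bar\gamma$.

Put $\beta=\eta/4$ and $\mathcal N=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<2\beta\}$. For $z\in\mathcal N$ we have $|z|(1-\eta)\le1-\eta/2$. For $\gamma$ in the ball,
$$\|(1-z)\gamma^\circ+z\Phi(\gamma)-\bar\gamma\|_F\le C\epsilon_0\sqrt n+(1-\eta/2)\rho\sqrt n\le\rho\sqrt n .$$
Thus (1) has a unique solution $\gamma(z)$ in the ball. The fixed-point iterates are polynomials in $z$ and converge uniformly, so $\gamma(z)$ is holomorphic on $\mathcal N$. Its Taylor coefficients satisfy (2), and $\gamma(1)=\bar\gamma$.

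*Step 3: row bounds.* For $\gamma$ in the ball, row $u$ of $\Phi(\gamma)$ equals
$$\Big(I-\frac\alpha n\sum_iW_{ui}y_iy_i'\Big)x_u+\frac\alpha n\sum_iB_{ui}y_i-\frac\alpha n(X-X^\circ)'X^\circ x_u^\circ .$$
The first matrix is within $C\rho$ of $I-\alpha H_u$, so its norm is at most $1-\eta$ for small $\rho$. The other two terms have length at most $C(1+R)$. Equation (1) gives
$$|x_u(z)|\le(1-\eta/2)|x_u(z)|+C(1+R).$$
The same argument applies to items. Hence all rows of $\gamma(z)$ are bounded by $C(1+R)$ on $\mathcal N$.

*Step 4: summation.* Let $f(z)$ be the average of $\{x_u(z)'y_i(z)\}^l$ over $V\times J$. Then $f(1)=\mu_l$ and $|f|\le\{C(1+R)\}^{2l}$ on $\mathcal N$.

Put $r=(1-e^{-1-1/\beta})/(1-e^{-1/\beta})>1$. For $|\zeta|\le r$,
$$-\beta\log2\le\operatorname{Re}\psi(\zeta)\le1+\beta,\qquad|\operatorname{Im}\psi(\zeta)|\le1.6\beta,$$
so $\psi(\zeta)\in\mathcal N$. Since $\psi(0)=0$, the quantity $S_l$ is the sum of the Taylor coefficients of $f(\psi(\zeta))$ through degree $L$. The sum of all the coefficients is $f(1)$. By Cauchy's estimate, the difference is at most $\{C(1+R)\}^{2l}r^{-L}/(r-1)$. ∎

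### S.2. Proof of Lemma 2

The function $g$ equals its average over $\omega$. By Minkowski's inequality, it suffices to treat one monomial with its root also averaged. We may assume that it has exactly $k\ge1$ edges.

Let $M_\phi$ be the product over edges, evaluated at $(\hat W,\hat B)$. Only maps sending every edge to a user–item cell contribute.

*Bias.* If the edges occupy distinct cells, $EM_\phi$ is the corresponding product at $(W,W\circ\Theta)$. Otherwise $EM_\phi=0$ by (4). Under a uniform $\phi$, two given edges occupy the same cell with probability at most $1/\nu$. So the bias is at most $\kappa^kk^2/\nu$.

*Variance.* Take two copies of the forest, with $\ell=2k$ edges and $p$ components in total, and hence $\ell+p$ vertices. A pair of maps $(\phi,\phi')$ partitions the $\ell$ edges according to the cell they occupy. The covariance of $M_\phi$ and $M_{\phi'}$ is zero unless some block meets both copies. If there are $b$ blocks, the modulus of the covariance is at most
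$$(2n/d)^\ell(\kappa d/n)^b+\kappa^\ell\le2(2\kappa)^\ell(n/d)^{\ell-b}.$$

Fix such a partition, and specify which endpoint of each edge is sent to a user. There are at most $2^\ell$ specifications. Identifying the edges in each block gives a graph with at most $b$ edges. It has at most $p-1$ components, because some block joins the two copies. It therefore has at most $b+p-1$ vertices. The probability of the partition under uniform $(\phi,\phi')$ is consequently at most
$$2^\ell\nu^{(b+p-1)-(\ell+p)}=2^\ell\nu^{-(\ell-b)-1}.$$

There are at most $\binom\ell b\ell^{\ell-b}$ partitions with $b$ blocks. Since $\nu\ge n$, the variance is at most
$$\frac{2(4\kappa)^\ell}n\sum_b\binom\ell b\Big(\frac\ell d\Big)^{\ell-b}\le\frac2n\{4\kappa(1+2k/d)\}^{2k}.$$
Adding the squared bias proves the lemma. ∎

### S.3. Proof of Theorem 1

Both losses are at most $2$, so we may assume that $\Lambda$ exceeds a large constant. In particular, $L'\ge1$.

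*Step 1: $S_l$ is a forest polynomial.* The classes $\mathcal P(k,a)$ obey three rules.

- A product of members of $\mathcal P(k,a)$ and $\mathcal P(k',a')$ lies in $\mathcal P(k+k',aa')$. To see this, glue the roots.
- If $g\in\mathcal P(k,a)$ and $A\in\{W,B\}$, then $\omega\mapsto n^{-1}\sum_{\omega'}A(\omega,\omega')g(\omega')$ lies in $\mathcal P(k+1,2a)$. Here a new root is joined to the old one.
- The average of $g\in\mathcal P(k,a)$ over a fixed set of at least $n/\kappa$ vertices is a constant function in $\mathcal P(k,2\kappa a)$. Here the new root is isolated.

Suppose that each of the $K$ coordinates of $\gamma^\circ$, viewed as a function on $\mathcal V$, lies in $\mathcal P(D,a_0)$ for constants $D\ge0$ and $a_0\ge1$. Each term of $\Phi$ has at most three factors from $\gamma$ and $\gamma^\circ$, and at most one explicit factor $W$ or $B$. By induction in (2), the coordinates of $\gamma_k$ lie in $\mathcal P(D+(2D+1)k,\,a_k)$, where $a(z)=\sum_ka_kz^k$ solves
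$$a(z)=a_0+Cz\,a(z)^3 .$$
This series is analytic near zero by the implicit function theorem. Hence $[z^k]a(z)^{2l}\le C^{k+l}$.

Expand $(x_u'y_i)^l$ into $K^l$ products and use $0\le e_{k,L}\le1$. This shows that $S_l\in\mathcal P(CL,C^L)$ for $l\le L$. By Lemma 2, the root mean squared difference between the sample and population values of $S_l$ is at most
$$n^{-1/2}\{C(1+L/d)\}^{CL}\le n^{-1/2}(2+d^{-1}\log n)^{C'L}\le n^{-1/4},$$
provided $c_1$ is small enough that $L\le\log n$ and $C'c_1\le1/4$.

Suppose also that $W$ and the population value of $\gamma^\circ$ satisfy Lemma 1 with $R\le C$. Since $n^{-1/4}\le e^{-L/4}$, we obtain
$$E|S_l(\gamma^\circ,\hat W,\hat B)-\mu_l|\le C^le^{-cL}\qquad(1\le l\le L).\tag{5}$$

*Step 2: the convex start.* The balanced singular value factorization of $\Theta$ has rows of length at most $\sqrt\kappa$, so $\Theta$ is feasible. Let $\delta^0$ be the indicator of $\Omega_0$, and let $Z=\hat\Theta-\Theta$. Then
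$$\sum\delta^0_{ui}Z_{ui}^2\le2\sum\delta^0_{ui}(r_{ui}-\theta_{ui})Z_{ui}+1 .$$

Let $A$ be either $\delta^0-E\delta^0$ or $\delta^0\circ(r-\Theta)$. Its entries are independent, centered, and bounded, with total variance at most $Cnd$. For $d\ge1$, Bernstein's inequality and a union bound give
$$\max_{a\in\{\pm1\}^n,\ b\in\{\pm1\}^m}a'Ab\le Cn\sqrt d$$
with probability at least $1-e^{-n}$.

Grothendieck's inequality says that replacing the signs by vectors of length at most one increases this maximum by at most an absolute factor. Both $Z$ and $Z\circ Z$ are matrices of inner products of vectors of bounded length. It follows that $d\|Z\|_F^2/(2\kappa n)\le Cn\sqrt d$, so $\|Z\|_F\le Cnd^{-1/4}$.

Let $P_\Theta$ project onto the column space of $\Theta$. For large $d_0$,
$$\|(I-P_\Theta)U\|_F\le\|Z\|_F/\sigma_K(\hat\Theta)\le Cd^{-1/4}.$$
Take $X^*=\sqrt nP_\Theta U$ and $Y^*=\Theta'X^*(X^{*\prime}X^*)^{-1}$. Then $\gamma^\circ$ is a $Cd^{-1/4}$-start, and hence an $\epsilon_0$-start for large $d_0$. Shrinking the rows cannot increase the distance, because $|x_u^*|\le2\kappa$.

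Now condition on $\Omega_0$ and its ratings. The coordinates of $\gamma^\circ$ are nonrandom members of $\mathcal P(0,2\kappa)$. The remaining data satisfy Lemma 2 with
$$W_{ui}=\frac{(1-\delta^0_{ui})\pi_{ui}}{2-d\pi_{ui}/n}.$$
By a Chernoff bound, $\Omega_0$ has at most $\epsilon_0n$ cells in every row and column, except with probability $C/n$. Thus (5) holds conditionally, outside an event of probability $C/n$.

*Step 3: the group start.* Unless stated otherwise, quantities in this step are evaluated at $(\pi,\pi\circ\Theta)$. Let $\bar\theta_{uj}$ be the mean of $\theta_{ui}$ over $J_j$, and put $G^*_{uj}=(|J_j|/n)^{1/2}\bar\theta_{uj}$. Since $\sigma_K(\Theta)\le(1+\Delta)\sigma_K(\Theta\Pi)$,
$$\varsigma:=\frac{\sigma_K(G^*)}{\sqrt n}=\frac{\sigma_K(\Theta\Pi)}n\ge\varsigma_0:=\frac1{\kappa(1+\bar\Delta)} .$$
The columns of $G^*$ lie in the column space of $\Theta$.

Suppose first that $\iota$ is the exact reciprocal. Then $(n/|J_j|)^{1/2}G_{uj}$ is a weighted mean of $\theta_{ui}$ over $J_j$. By the definition of $\Gamma$, the weights, normalized to average one, lie in $[e^{-4\Gamma},e^{4\Gamma}]$. They therefore differ from one by at most $4\kappa^4\Gamma$. By the Cauchy–Schwarz inequality,
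$$\|G-G^*\|_F\le4\kappa^4\Gamma\,\|\Theta(I-\Pi)\|_F/\sqrt n=4\kappa^4\Gamma\Delta\,\varsigma\sqrt n .$$
Using the polynomial $\iota$ adds at most $Cc_3\sqrt n$.

Fix a small $\epsilon=\epsilon(\kappa)$ and take $c_0=\epsilon/(8\kappa^4)$. For sufficiently small $c_3\le\epsilon$,
$$\|G-G^*\|_F\le\epsilon\varsigma\sqrt n.\tag{6}$$

Put $\Sigma=G'G/n$. Call a matrix $A$ on the rounding grid *good* if $\|A\|\le3/\varsigma$ and $\|A'\Sigma A-I\|\le1/4$. The good matrices form a nonrandom set of at most $C$ elements.

For good $A$, let $X^*=P_\Theta X^\circ$ and choose $Y^*$ so that $X^*Y^{*\prime}=\Theta$. By (6), $\|X^\circ-X^*\|_F\le3\epsilon\sqrt n$, so the singular values of $X^*/\sqrt n$ lie in $[1/2,2]$. The matrix $H_i^\circ=n^{-1}\sum_u\pi_{ui}x_u^\circ x_u^{\circ\prime}$ has eigenvalues in $[3/(4\kappa),5\kappa/4]$, and
$$(H_i^\circ)^{-1}\frac1n\sum_u\pi_{ui}\theta_{ui}x_u^\circ-y_i^*
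=(H_i^\circ)^{-1}\frac1n\sum_u\pi_{ui}x_u^\circ(x_u^*-x_u^\circ)'y_i^* .$$
Hence $|y_i^\circ-y_i^*|\le C\epsilon$, with $C$ depending only on $\kappa$. For small $\epsilon$, therefore, $\gamma_A^\circ$ is an $\epsilon_0$-start with bounded rows. Its coordinates lie in $\mathcal P(C,C)$ by the rules in Step 1. So (5) holds for each good $A$.

It remains to show that $\hat A$ is usually good. The entries of $G'G/n$ lie in $\mathcal P(C,C)$. For small $c_1$, Lemma 2 and Markov's inequality give $\|\hat\Sigma-\Sigma\|\le\varsigma_0^2/100$, except with probability $Cn^{-1/2}$. Here we used that $L\ge1$ implies $2+d^{-1}\log n\le n^{c_1}$.

On this event, (6) shows that the $K$th eigenvalue of $\hat\Sigma$ is at least $\varsigma^2/4$. The unrounded matrix $A_0$ then satisfies $\|A_0\|\le2/\varsigma$ and $\|A_0'\Sigma A_0-I\|\le1/25$. Thus $\hat A$ is good if $c_4$ is small. When $\hat A$ is good, its error is at most the sum of the errors over all good $A$, so no independence is needed.

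*Step 4: conclusion.* In both cases there is an event $\mathcal E$ with $P(\mathcal E^c)\le Cn^{-1/2}$ and
$$E\{|\hat\mu_l-\mu_l|\mathbf 1_{\mathcal E}\}\le C^le^{-cL}\qquad(1\le l\le L').$$
Taking $l=1$ proves the bound for $\hat\tau$.

For $\hat F$ we use the moment comparison of Kong and Valiant (2017). Rounding $F$ to the grid shows that
$$\max_{l\le L'}\Big|\int\theta^l\,d(\hat F-F)\Big|\le2\max_{l\le L'}|\hat\mu_l-\mu_l|+L'/n .$$
By Jackson's theorem, a 1-Lipschitz function on $[-1,1]$ vanishing at zero is within $C/L'$ of a polynomial of degree $L'$. This polynomial is bounded by $C$ on $[-1,1]$, so its coefficients are at most $C(1+\sqrt2)^{L'}$ in absolute value. Kantorovich duality now gives
$$E\,\mathcal W_1(\hat F,F)\le C/L'+C^{L'}e^{-cL}+Cn^{-1/2}.$$
For small $c_2$, this is at most $C/\Lambda$. ∎

### S.4. Proofs of Theorem 2 and Corollary 1

Use ratings in $\{\pm1\}$ with
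$$\theta_{ui}=(1+\xi_u/2)\theta^0_{ui},\qquad\pi_{ui}=\lambda_u,\qquad\xi_u\in[-1,1],\quad\lambda_u\in[1,2].$$
Every such model satisfies Assumption 1 with $\Gamma=\Delta=0$.

Let $\rho=d/n$, $x=d^{-1}\log n\ge1$, and $L=\lceil200(1+\Lambda)\rceil$. Since $\Lambda/d=x/\log(2+x)$, we have $L\ge100d$ and $L/(2ed)\ge(2+x)^{1/2}$. The probability that a given user has more than $L$ ratings is therefore at most
$$(2ed/L)^L\le\min\{n^{-2},\,7^{-L}/2\}.\tag{7}$$

We compare two priors under which the pairs $(\xi_u,\lambda_u)$ are independent and identically distributed. Suppose that they assign the same probability to every single-user record with at most $L$ ratings. Then by (7), the two laws of the data are within $1/n$ in total variation.

*The group effect.* Let $\mathcal L\subset C[1,2]$ be the span of the functions $(\rho\lambda)^k(1-\rho\lambda)^{m-k}$ for $1\le k\le L$. Write $o=\rho\lambda/(1-\rho\lambda)$. For $f\in\mathcal L$,
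$$1-f(\lambda)=(1-\rho\lambda)^mQ(o)+P\{\mathrm{Bin}(m,\rho\lambda)>L\},$$
where $Q$ is a polynomial of degree at most $L$ with $Q(0)=1$.

The range of $o$ contains an interval $[o_1,2o_1]$. By the extremal property of the Chebyshev polynomial $T_L$, the supremum of $|Q|$ there is at least $1/T_L(3)\ge6^{-L}$. Also $(1-\rho\lambda)^m\ge e^{-4d}\ge e^{-L/25}$. Together with (7), this shows that the uniform distance from $1$ to $\mathcal L$ is at least $7^{-L}/2$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ of total variation one that annihilates $\mathcal L$ and has mass $\chi([1,2])\ge7^{-L}/2$. Define two priors on $\{\pm1\}\times[1,2]$ by
$$P_\pm(\xi,d\lambda)=\tfrac12\{|\chi|(d\lambda)\pm\xi\chi(d\lambda)\}.$$

A record with $k$ ratings has probability $(\rho\lambda)^k(1-\rho\lambda)^{m-k}g(\xi)$ for some function $g$, with $g\equiv1$ when $k=0$. The difference between its probabilities under the two priors is
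$$\{g(1)-g(-1)\}\int(\rho\lambda)^k(1-\rho\lambda)^{m-k}\,\chi(d\lambda).$$
This is zero for $0\le k\le L$.

Under the two priors, $\tau$ has means $\tau^0\{1\pm\chi([1,2])/2\}$ and standard deviation $O(n^{-1/2})$. If $7^{-L}\ge n^{-1/4}$, the usual reduction to testing gives risk at least $c7^{-L}$.

If $7^{-L}<n^{-1/4}$, instead compare $\xi_u\equiv0$ with $\xi_u\equiv1/n$, taking $\lambda_u\equiv1$. The Kullback–Leibler divergence is $O(d/n)$, so the risk is at least $c/n\ge c7^{-4L}$. Both cases give $ce^{-C\Lambda}$.

*The distribution.* Take $\lambda_u\equiv1$. Under the prior $P_\pm$, let $\xi$ be the real part of a uniformly chosen solution of $z^{L+1}=\pm1$. Both priors give $ET_k(\xi)=0$ for $1\le k\le L$, so their first $L$ moments agree. The probability of a record with $k$ ratings is a polynomial of degree at most $k$ in $\xi$. Records with at most $L$ ratings therefore have equal probabilities.

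The function $f(\xi)=(1-\xi^2)T_{L+1}(\xi)$ is bounded by one, is $(L+3)$-Lipschitz on $[-1,1]$, and has mean $\pm1/2$ under $P_\pm$. Its average over $V$ concentrates at that mean. Since $F$ is the image of the empirical law of $\{\xi_u:u\in V\}$ under $\xi\mapsto\tau^0(1+\xi/2)$, the two priors concentrate on sets of distributions at $\mathcal W_1$ distance at least $c/L$. The testing argument gives risk at least $c/L$. This proves Theorem 2.

For Corollary 1, note that $\Lambda\to\infty$ exactly when $d\ge n^{-o(1)}$, and that $\Lambda\to1/a$ when $d=n^{-a}$. Apply Theorems 1(b) and 2. ∎

### S.5. Proof of Theorem 3

For $b\in\{1/2,1/4\}$, put $g=h/b$ and $s_b=(1-b)h/(b-h)$. Draw all $x_u,y_i$ independently from the law on $\{-1,b\}$ with mean $s_b$. Its variance is $\sigma^2=(b-s_b)(1+s_b)$. Use ratings in $\{\pm1\}$ with
$$\theta_{ui}=x_uy_i,\qquad\pi_{ui}=1+g(x_u-s_b)(y_i-s_b)/\sigma^2 .$$

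We have $|\pi_{ui}-1|\le g(1+s_b)/(b-s_b)\le19h$, so $\Gamma\le25h$. Also $\sigma_1(\Theta)\ge n/16$. Writing $\bar x,\bar y$ for the sample means, $\Delta\le1/|\bar y|\le2/h$ with probability tending to one. Both priors thus concentrate on the stated class. Moreover, $\tau=\bar x\bar y\to s_b^2$ in probability, and $s_{1/4}^2-s_{1/2}^2\ge8h^2$.

Since $s_b(1-g)=(1-b)g$, for both possible values of $x_u$ we have
$$E(\pi_{ui}\mid x_u)=1,\qquad E(\pi_{ui}\theta_{ui}\mid x_u)=g\{x_u^2+(1-b)x_u\}=h.\tag{8}$$
The same identities hold given $y_i$.

Let $Q$ be the law under which cells are observed independently with probability $d/n$, with ratings in $\{\pm1\}$ of mean $h$. Let $P_b$ be the law of the data under prior $b$. We compare them by the second-moment method, as in Mossel et al. (2015).

Let $q(o)$ and $p_{x,y}(o)$ be the probabilities of a cell outcome $o\in\{\text{missing},1,-1\}$ under $Q$ and given factors $(x,y)$, respectively. With an independent copy $(\tilde x,\tilde y)$ of the factors,
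$$E_Q\Big(\frac{dP_b}{dQ}\Big)^2=E\prod_{u,i}(1+R_{ui})\le E\exp\Big(\sum_{u,i}R_{ui}\Big),$$
where
$$R_{ui}=\sum_o\frac{\{p_{x_u,y_i}(o)-q(o)\}\{p_{\tilde x_u,\tilde y_i}(o)-q(o)\}}{q(o)} .$$
All constants from here on are absolute. We have $|R_{ui}|\le Cd/n$. By (8), $R_{ui}$ has mean zero given either $(x_u,\tilde x_u)$ or $(y_i,\tilde y_i)$.

It follows that $\sum R_{ui}$ is a bilinear form in the *centered* counts of the four user types and the four item types. Hence $\sum R_{ui}\le Cd\,\Xi$, where $\Xi$ is the sum of squares of these eight centered counts, divided by $n$. Hoeffding's and Hölder's inequalities give $Ee^{c\Xi}\le C$. By Jensen's inequality, the second moment is then at most $1+C'd$ for small $d$.

Choose $d_1$ so that each $P_b$ is within $1/4$ of $Q$ in total variation. Then any test between the two priors has average error probability at least $1/4$. Thresholding an estimator at the midpoint of $s_{1/2}^2$ and $s_{1/4}^2$ gives such a test. So under one of the priors, the estimator errs by at least $3h^2$ with probability at least $1/4-o(1)$. The worst-case risk is therefore at least $h^2/2$ for large $n$. ∎

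## References

Abadie, A., Agarwal, A., Dwivedi, R., and Shah, A. (2024), "Doubly Robust Inference in Causal Latent Factor Models," arXiv:2402.11652.

Abbe, E., Li, S., and Sly, A. (2023), "Learning Sparse Graphons and the Generalized Kesten–Stigum Threshold," *The Annals of Statistics*, 51.

Barvinok, A. (2016), *Combinatorics and Complexity of Partition Functions*, Cham: Springer.

Bi, X., Qu, A., Wang, J., and Shen, X. (2017), "A Group-Specific Recommender System," *Journal of the American Statistical Association*, 112, 1344–1353.

Bonhomme, S., Jochmans, K., and Weidner, M. (2026), "A Neyman-Orthogonalization Approach to the Incidental Parameter Problem in Likelihood Models," arXiv:2412.10304.

Bordenave, C., Coste, S., and Nadakuditi, R. R. (2023), "Detection Thresholds in Very Sparse Matrix Completion," *Foundations of Computational Mathematics*, 23.

Browder, F. E. (1967), "Convergence of Approximants to Fixed Points of Nonexpansive Nonlinear Mappings in Banach Spaces," *Archive for Rational Mechanics and Analysis*, 24, 82–90.

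Cai, T. T., and Zhou, W.-X. (2016), "Matrix Completion via Max-Norm Constrained Optimization," *Electronic Journal of Statistics*, 10, 1493–1525.

Chen, X., Niu, X., Xu, G., and Zhu, J. (2026), "Noisy Matrix Completion under Informative Missingness," arXiv:2610.04859.

Choi, J., Kwon, H., and Liao, Y. (2023), "Inference for Low-Rank Completion without Sample Splitting with Application to Treatment Effect Estimation," arXiv:2307.16370.

Hladký, J., Hng, E. K., and Limbach, A. M. (2024), "Graphon Branching Processes and Fractional Isomorphism," preprint.

Jedra, Y., Mann, S., Park, C., and Shah, D. (2023), "Exploiting Observation Bias to Improve Matrix Completion," arXiv:2306.04775.

Kong, W., and Valiant, G. (2017), "Spectrum Estimation from Samples," *The Annals of Statistics*, 45, 2218–2247.

Kong, W., and Valiant, G. (2018), "Estimating Learnability in the Sublinear Data Regime," in *Advances in Neural Information Processing Systems*, 31.

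Manjunath, M., Mehlhorn, K., Panagiotou, K., and Sun, H. (2011), "Approximate Counting of Cycles in Streams," in *Proceedings of the European Symposium on Algorithms*.

Mossel, E., Neeman, J., and Sly, A. (2015), "Reconstruction and Estimation in the Planted Partition Model," *Probability Theory and Related Fields*, 162, 431–461.

Srebro, N., and Shraibman, A. (2005), "Rank, Trace-Norm and Max-Norm," in *Proceedings of the Conference on Learning Theory*.

Stefanski, L. A. (1989), "Unbiased Estimation of a Nonlinear Function of a Normal Mean with Application to Measurement Error Models," *Communications in Statistics—Theory and Methods*, 18, 4335–4358.

Tian, K., Kong, W., and Valiant, G. (2017), "Learning Populations of Parameters," in *Advances in Neural Information Processing Systems*, 30.

Wu, Y., and Yang, P. (2019), "Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen," *The Annals of Statistics*, 47, 857–883.
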